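# A Universal Algorithm for On-line Classification with a Public Scoreboard

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor errs with probability $\delta$ at each trial, independently of its earlier errors, and it can do so with the asymptotically smallest number of uncertain predictions. We ask what is possible when, under every i.i.d. distribution, the probability of error must be $\delta$ given both the earlier errors and the times of the earlier uncertain predictions. We (a) find the optimal long-run frequency of uncertain predictions for every distribution $P$; (b) construct one algorithm that satisfies the requirement exactly and attains this frequency for all $P$; (c) show that for noiseless labels, which are the best case, the optimal frequency of certain predictions is only $(\kappa+o(1))\sqrt\delta$ as $\delta\to0$, where $\kappa\approx2.485$. These results come from a complete description, by Kullback–Leibler inequalities, of the frequencies attainable when the errors and any chosen information about the sizes of past predictions are made public.

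**Keywords:** conformal prediction, Transductive Confidence Machine, on-line prediction, conditional validity

## 1. Introduction

A region predictor outputs a set of labels for each new object. Vovk (2004) follows its progress with three counters, which record its errors, its uncertain predictions (sets with several labels), and its empty predictions. For a randomized Transductive Confidence Machine (TCM), now called a conformal predictor, the first counter behaves in the same way under every distribution $P$ of the examples: whatever it has shown so far, the next prediction is wrong with probability $\delta$ (Vovk, 2002a). Vovk (2004) proved that this guarantee is asymptotically free. His universal TCM makes uncertain predictions with the same long-run frequency $\mathbf S_P(\delta)$ as the best predictor that knows $P$.

A user, however, watches all three counters. She may, for instance, stop checking the predictions once they have been certain and correct for a long time. Is the probability of error still $\delta$ at a moment chosen in this way? If not, can another predictor make it so, and at what cost?

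The first question has a short negative answer. Take two labels and $\delta=5\%$, and suppose that the probability of error given the history of the counters never exceeds $\delta$. If the labels are fair coin tosses, a correct certain prediction is no more likely than an error. By the Chernoff bound, the probability that $90\%$ of the first $n$ predictions are certain and correct is then below $e^{-2n}$. If instead the labels are a function of the objects, the probability of any event concerning $n$ trials grows by a factor of at most $2^n$, so this one still tends to zero. Yet on such data the universal TCM is certain and correct $95\%$ of the time.

This paper answers the second question. We call the public information a *scoreboard* and prove the following.

- If the scoreboard shows errors and uncertain predictions, $\mathbf S_P(\delta)$ is replaced by a new curve $\mathbf S^*_P(\delta)$. It is a lower bound at every sample size, and a single predictor attains it asymptotically for every $P$.
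- The new curve obeys a square-root law. At $\delta=1\%$, more than three quarters of the predictions must be uncertain, whatever $P$ is.
- For a general scoreboard, given frequencies are attainable under $P$ exactly when, under every other distribution $Q$, a rule with error probability $\delta$ can imitate them to within the divergence $D(P\|Q)$.

The optimal trade-off between errors and abstentions for a known distribution is due to Chow (1970), and its conformal form to Vovk (2002b, 2004). Other criteria of efficiency were studied by Vovk et al. (2016) and Sadinle et al. (2019). It is well known in conformal testing that exact guarantees depend on hiding part of the past (Ramdas et al., 2022; Vovk, 2024; Choe and Ramdas, 2024). Given the whole past, the error probability of a useful predictor can only be approximately $\delta$; Gui et al. (2026) find optimal rates for this approximation.

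The closest work is on selective conformal prediction. Sale and Ramdas (2025) obtain validity given all past decisions of certain selection rules based on the objects. Zheng and Jin (2026), extending Jin and Ren (2025), obtain it given an arbitrary selection event, by calibrating over the orderings of the data that preserve the event. We use the same principle to make our error probabilities exact. Those papers do not determine the best efficiency compatible with their guarantees. In our problem the conditioning events are produced by the predictor itself, so each prediction also determines what all later ones must be conditioned on. To our knowledge, neither the lower bounds nor the optimal predictors were known.

Our lower bound uses the change of measure familiar from Lai and Robbins (1985) and Garivier et al. (2019). Most of the work goes into showing that it is tight.

## 2. Main Results

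Examples $z_n=(x_n,y_n)$ are drawn independently from a distribution on $\mathbf Z=\mathbf X\times\mathbf Y$. The object space $\mathbf X$ is Borel, and the label space $\mathbf Y$ has $k\ge2$ elements. We fix one significance level $\delta\in(0,1)$. At trial $n$ a *predictor* chooses $\Gamma_n\subseteq\mathbf Y$ as a measurable function of $z_1,\dots,z_{n-1},x_n$ and of private random numbers. The prediction is *uncertain* if $|\Gamma_n|>1$ and *certain* otherwise. Let $\mathrm{err}_n$ be the indicator of $y_n\notin\Gamma_n$, and let $\mathrm{Unc}_n$ count the uncertain predictions among the first $n$.

The *outcome* of trial $n$ is $o_n:=(|\Gamma_n|,\mathrm{err}_n)$, an element of
$$\mathbf O:=(\{0,\dots,k\}\times\{0,1\})\setminus\{(0,0),(k,1)\}.$$
A *scoreboard* is a map $\varphi$ from $\mathbf O$ onto a set of *symbols* such that the symbol $s_n:=\varphi(o_n)$ determines $\mathrm{err}_n$. It *shows uncertainty* if $s_n$ also determines whether $|\Gamma_n|>1$. The three counters are an example, and so is the identity map. A predictor is *$\varphi$-valid* if, for every distribution $Q$ on $\mathbf Z$ and every $n$,
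$$\mathbb P_Q(\mathrm{err}_n=1\mid s_1,\dots,s_{n-1})=\delta\quad\text{a.s.}\tag{1}$$
It is *conservatively $\varphi$-valid* if (1) holds with $\le$. The errors of a $\varphi$-valid predictor are in particular independent.

A *rule* is a Markov kernel $W$ from objects to subsets of $\mathbf Y$. We write $QW$ for the law of the outcome when $W$ is applied to an example drawn from $Q$, and $\mathcal L(Q)$ for the set of all these laws. For a law $\sigma$, the probabilities of an error and of an uncertain prediction are $\sigma(\mathrm{err})$ and $\sigma(\mathrm{unc})$. Let $\mathcal L_\delta(Q)$ and $\mathcal L_{\le\delta}(Q)$ consist of the $\sigma\in\mathcal L(Q)$ with $\sigma(\mathrm{err})=\delta$ and $\sigma(\mathrm{err})\le\delta$, respectively. Vovk's success curve and a convenient rescaling of it are
$$\mathbf S_Q(\delta)=\min_{\sigma\in\mathcal L_{\le\delta}(Q)}\sigma(\mathrm{unc}),\qquad\gamma_Q:=1-\frac{\mathbf S_Q(\delta)}{1-\delta}.\tag{2}$$
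We shall see that $\gamma_Q$ is the largest possible share of certain predictions among the correct ones.

Let $D$ denote Kullback–Leibler divergence, with natural logarithms, and $d(\gamma\|\gamma')$ the divergence between two Bernoulli laws. Put $d_+(\gamma\|\gamma'):=d(\gamma\|\gamma')$ if $\gamma>\gamma'$ and $d_+(\gamma\|\gamma'):=0$ otherwise. Let $\gamma_P^*$ be the largest $\gamma\in[0,1]$ such that
$$(1-\delta)\,d_+(\gamma\|\gamma_Q)\le D(P\|Q)\quad\text{for all }Q.\tag{3}$$
The *public success curve* is $\mathbf S_P^*(\delta):=(1-\delta)(1-\gamma_P^*)$.

**Theorem 1** *Suppose that $\varphi$ shows uncertainty.*

*(a) Every conservatively $\varphi$-valid predictor satisfies, under every $P$,*
$$\frac{\mathbb E\,\mathrm{Unc}_n}{n}\ge\mathbf S_P^*(\delta)\ \text{ for all }n,\qquad\liminf_{n\to\infty}\frac{\mathrm{Unc}_n}{n}\ge\mathbf S_P^*(\delta)\ \text{ a.s.}$$

*(b) There is a $\varphi$-valid predictor such that $\mathrm{Unc}_n/n\to\mathbf S_P^*(\delta)$ a.s. under every $P$.*

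The curve does not depend on $\varphi$. Once uncertainty is public, it costs nothing more to publish the exact sizes of the predictions, or to demand equality in (1).

Call $P$ *noiseless* if the label is almost surely a function of the object. For such $P$ we have $\mathbf S_P(\delta)=0$.

**Theorem 2** *For each $\delta$, every noiseless distribution minimizes $\mathbf S_P^*(\delta)$ over all $P$. For noiseless $P$, as $\delta\to0$,*
$$1-\mathbf S_P^*(\delta)=(\kappa+o(1))\sqrt\delta,\qquad\kappa:=\min_{v>1}\sqrt{\frac{v}{\ln v-1+1/v}}\approx2.485 .$$
*For every $P$ we have $\mathbf S_P^*(0.05)>0.5$ and $\mathbf S_P^*(0.01)>0.76$.*

For an arbitrary scoreboard, let $D_\varphi(\pi\|\sigma)$ be the divergence between the images under $\varphi$ of two laws on $\mathbf O$. Define
$$J_\pi(Q):=\min_{\sigma\in\mathcal L_\delta(Q)}D_\varphi(\pi\|\sigma),\qquad\mathcal R_P:=\{\pi\in\mathcal L_\delta(P):J_\pi(Q)\le D(P\|Q)\text{ for all }Q\}.\tag{4}$$
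Let $\hat\pi_n$ be the empirical distribution of $o_1,\dots,o_n$.

**Theorem 3** *Let $\varphi$ be any scoreboard.*

*(a) For every $\varphi$-valid predictor and every $P$, almost surely all limit points of $\hat\pi_n$ lie in $\mathcal R_P$.*

*(b) For every $P$ and $\pi\in\mathcal R_P$, some $\varphi$-valid predictor satisfies $\hat\pi_n\to\pi$ a.s. under $P$.*

*(c) For every loss function $\ell:\mathbf O\to\mathbb R$ there is a $\varphi$-valid predictor such that, under every $P$,*
$$\frac1n\sum_{i=1}^n\ell(o_i)\to\min_{\pi\in\mathcal R_P}\langle\pi,\ell\rangle\quad\text{a.s.}$$

Part (c) covers, for example, the average size of the predictions and the frequency of empty ones. The predictors are constructed in §3, the theorems are reduced to a few propositions in §4, and the proofs are in §5.

**Remark** If the scoreboard shows only errors, then $\mathcal R_P=\mathcal L_\delta(P)$ and we recover Vovk's optimal frequency of uncertain predictions. At the other extreme, suppose that the error probability is at most $\delta$ given all past examples. Under uniformly random labels the conditional probability of a certain prediction is then at most $\delta k/(k-1)$. By absolute continuity the same bound holds under every $P$ with the same distribution of objects. For noiseless data, the best frequency of certain predictions is therefore $1$, of order $\sqrt\delta$, or of order $\delta$, according as the errors, the counters, or the examples are public.

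## 3. Construction of a Universal Valid Predictor

We first build a predictor for finitely many trials on a finite object space. It is valid under every distribution and efficient under one chosen distribution. We then combine such predictors.

### 3.1 Preliminaries

Sets of the form $\mathcal L(Q)$ are convex and compact, because the rules form a convex weak\*-compact subset of $L^\infty(Q_{\mathbf X})^{2^k}$ on which $W\mapsto QW$ is affine and continuous. Interiors of these sets are taken in the affine hull of all distributions on $\mathbf O$. Since $\|QW-PW\|_1\le\|Q-P\|_1$, comparing support functions gives the following fact.

**(F1)** An interior point of $\mathcal L(P)$ is an interior point of $\mathcal L(Q)$ for all $Q$ close enough to $P$ in total variation.

The *blind rule* $W_*$ includes each label independently with probability $1-\delta$. Its outcome has the same law $\pi_*$ for every example. This law has full support and lies in every $\mathcal L_\delta(Q)$. As $J_\pi(Q)$ is convex and lower semicontinuous in $\pi$, the set $\mathcal R_P$ is convex and compact, and it contains $\pi_*$.

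Call $P$ *pure noise* if $P(y\mid x)=1/k$ for all $y$, almost surely.

**(F2)** If $P$ is pure noise, every law in $\mathcal L(P)$ is produced, under all distributions, by one rule that ignores the object. Otherwise $\pi_*$ is an interior point of $\mathcal L(P)$.

In the first case, draw the size with the required law and output a uniformly random set of that size. In the second case, for $1\le j<k$, the $j$ most probable labels err strictly less often than the $j$ least probable ones. The laws of these rules, together with those of $\emptyset$ and $\mathbf Y$, affinely span all distributions on $\mathbf O$. It remains to note that $W_*+\eta(W-W')$ is a rule for all rules $W,W'$ and small $\eta$.

A rule is *positive* if it gives every set a positive probability at every object. We write $W(s\mid z)$ and $W(\mathrm{err}\mid z)$ for the probabilities of the symbol $s$ and of an error at the example $z$, and $\sigma(s)$ for $\sigma(\varphi^{-1}(s))$.

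To *shift* $W$ by a function $c:\mathbf Z\to\mathbb R$ means, at each $x$, to subtract $c(x,y)$ from the probability of $\{y\}$ for every $y$, and to add $\sum_yc(x,y)$ to the probability of $\emptyset$. This increases $W(\mathrm{err}\mid z)$ by exactly $c(z)$. On a finite object space, a small shift of a positive rule is a positive rule.

### 3.2 A Predictor for a Finite Object Space

In this subsection $\mathbf X$ is finite, $\Delta$ is the simplex of distributions on $\mathbf Z$, and $\mathbf 1_z$ is its vertex at $z$. A function on $\Delta$ is *smooth* if it extends smoothly to a neighbourhood of $\Delta$ in its affine hull. Fix $P\in\Delta$ and a law $\pi$ such that, for some $\theta\in(0,1)$,
$$\pi\text{ is interior to }\mathcal L(P),\qquad\pi(\mathrm{err})=\delta,\qquad J_\pi(Q)\le\theta D(P\|Q)\ \text{ for all }Q\in\Delta.\tag{5}$$

The difficulty is that, given the scoreboard, the past examples are a biased sample. Our predictor keeps this bias equal to an explicit function. It does so by occasionally *retiring*, which means switching to the blind rule for good. This is a form of rejection sampling. Prescribing the probability of an event for each value of the sample counts is also how Bernoulli factories are built (Nacu and Peres, 2005).

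For a constant $K>0$ and $\beta\in\Delta$, with $|\cdot|$ the Euclidean norm, put
$$u(\beta):=K|\beta-P|^4,\qquad\nu_\beta(z):=\frac{\beta(z)e^{\partial_zu(\beta)}}{\sum_{z'}\beta(z')e^{\partial_{z'}u(\beta)}},\qquad H(\beta):=u(\beta)+D(\beta\|\nu_\beta).\tag{6}$$
These functions are smooth, $\nu_P=P$, and
$$\beta(z)\exp\bigl(u(\beta)+\langle\nabla u(\beta),\mathbf 1_z-\beta\rangle\bigr)=e^{H(\beta)}\nu_\beta(z).\tag{7}$$
If the empirical distribution is $\beta$ and the predictor has not retired, the newest example will have conditional law close to $\nu_\beta$. We therefore need rules suited to $\nu_\beta$.

**Lemma 4** *For large $K$ there are $\rho>0$ and a smooth family of positive rules $W_\beta$, $\beta\in\Delta$, such that $\sigma_\beta:=\nu_\beta W_\beta$ satisfies*
$$\sigma_\beta(\mathrm{err})=\delta,\qquad\sigma_\beta=\pi\ \text{ if }|\beta-P|\le2\rho,\qquad D_\varphi(\pi\|\sigma_\beta)<H(\beta)\ \text{ if }\beta\ne P.\tag{8}$$

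Fix such a family and put $\lambda_s(\beta):=\ln(\sigma_\beta(s)/\pi(s))$. Fix also $\varepsilon\in(0,1)$ and a large number of trials $N$, and let $m:=\lceil\varepsilon N\rceil$.

The *bag* after trial $t$ is the vector $b=\sum_{i\le t}\mathbf 1_{z_i}$. For $t\ge m$, the *record* after trial $t$ is $r=(s_{m+1},\dots,s_t)$. Its discrepancy is the vector with components
$$\xi_s(r):=\#\{i:m<i\le t,\ s_i=s\}-(t-m)\pi(s).$$
A record is *tame* if it and all its prefixes have $|\xi|\le N^{2/3}$. For a tame record $r$ and a bag $b$ after trial $t$, define
$$M(r,b):=\prod_{i=m+1}^tp_i(s_i)\cdot\exp\bigl(-tu(b/t)+\langle\xi(r),\lambda(b/t)\rangle\bigr),\qquad p_i(s):=\pi(s)+\frac{a_s}i-\frac{C}{i^{4/3}}.\tag{9}$$
For other records put $M(r,b):=0$. The constants $a_s$ and $C$ are chosen in §5.2. The number $M(r,b)$ will be the probability, given the bag $b$, of producing $r$ and not having retired.

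For a tame record $r$ after trial $t-1$ and a bag $b$ after trial $t$, define
$$w_{r,b}(z):=\frac{b(z)}t\,M(r,b-\mathbf 1_z),\qquad c(r,b):=\delta-\frac{\sum_zw_{r,b}(z)\,W_{(b-\mathbf 1_z)/(t-1)}(\mathrm{err}\mid z)}{\sum_zw_{r,b}(z)}.\tag{10}$$
Terms with $b(z)=0$ are zero. For a bag $b'$ after trial $t-1$, let $\widetilde W_{r,b'}$ be $W_{b'/(t-1)}$ shifted by $z\mapsto c(r,b'+\mathbf 1_z)$. As in a TCM, this shift tries every candidate label in turn. Finally, put
$$M^+(rs,b):=\sum_zw_{r,b}(z)\,\widetilde W_{r,b-\mathbf 1_z}(s\mid z).\tag{11}$$

The predictor works as follows, with fresh randomness at each step.

- In trials $1,\dots,m$ it uses the blind rule. If the bag is then $b$, it becomes *active* with probability $e^{-mu(b/m)}$, and otherwise retires.
- If it is active before trial $t$, with record $r$ and bag $b'$, it uses $\widetilde W_{r,b'}$. After seeing the new symbol $s$ and the new bag $b$, it stays active with probability $M(rs,b)/M^+(rs,b)$, and otherwise retires.
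- Once retired, it uses the blind rule.

**Proposition 5** *Assume (5). For suitable $a_s$ and $C$, every $\varepsilon\in(0,1)$ and all large $N$, this predictor is well defined and $\varphi$-valid in trials $1,\dots,N$. Moreover,*
$$\limsup_{N\to\infty}\|\mathbb E_P\hat\pi_N-\pi\|_1\le2\varepsilon.$$

### 3.3 The Universal Predictor

Now let $\mathbf X$ be Borel. We identify it with a measurable subset of $[0,1]$ and consider its dyadic partitions, discarding empty cells. A *block* $B$ is a $\varphi$-valid predictor for a finite number $N$ of trials that sees the objects only through their cells in one such partition. Write $\pi(B,P):=\mathbb E_P\hat\pi_N$.

**Proposition 6** *For every $P$, every element of $\mathcal R_P$ is a limit of laws $\pi(B,P)$.*

For a given length and partition, a block is described by finitely many numbers: the probabilities of the sequences of predictions given the sequences of cells and labels. The law $\pi(B,P)$ is linear in these numbers. Choose a countable dense set of blocks for each length and partition, and list them all as $B_1,B_2,\dots$. By inserting copies of the one-trial blind block, we may assume that $B_i$ has at most $i$ trials and at most $i$ cells.

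The *universal predictor* for a loss $\ell$ starts with $B_1$. Suppose that a block ends at trial $t$, and let $\hat P_t$ be the empirical distribution of $z_1,\dots,z_t$. The predictor takes the first $i\le1+\ln t$ minimizing $\langle\pi(B_i,\hat P_t),\ell\rangle$ and runs $B_i$ afresh on the following examples.

**Proposition 7** *The universal predictor is $\varphi$-valid, and under every $P$,*
$$\limsup_{n\to\infty}\langle\hat\pi_n,\ell\rangle\le\min_{\pi\in\mathcal R_P}\langle\pi,\ell\rangle\quad\text{a.s.}$$
*If $i$ is instead chosen to minimize $\|\pi(B_i,P)-\pi\|_1$ for given $P$ and $\pi\in\mathcal R_P$, the predictor is $\varphi$-valid and $\hat\pi_n\to\pi$ a.s. under $P$.*

## 4. Fine Details of the Public Success Curve

Let $\mathcal R_P^{\le}$ be defined as in (4), with $\mathcal L_{\le\delta}$ in place of $\mathcal L_\delta$ in both places.

**Proposition 8** *For every $\varphi$-valid predictor and every $P$, the set $\mathcal R_P$ contains $\mathbb E_P\hat\pi_n$ for all $n$, and almost surely contains all limit points of $\hat\pi_n$. For conservatively $\varphi$-valid predictors the same is true of $\mathcal R_P^{\le}$.*

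Theorem 3 follows from Propositions 7 and 8.

To specialize it to uncertain predictions, put
$$g(q):=\min\left\{1,\frac{\delta q}{(1-\delta)(1-q)}\right\},\qquad g(1):=1.$$
A classifier with accuracy $q$ can be used with probability $\min\{1,\delta/(1-q)\}$, the prediction being $\mathbf Y$ otherwise. On the other hand, if no label has conditional probability above $q$, a certain prediction errs with conditional probability at least $1-q$. Hence
$$\begin{aligned}\gamma_Q&\ge g(q)\quad\text{if some randomized classifier has accuracy }q\text{ under }Q,\\\gamma_Q&\le g(q)\quad\text{if }Q(y\mid x)\le q\text{ for all }x,y.\end{aligned}\tag{12}$$
In particular $\gamma_Q\ge g(1/k)>0$, so the left side of (3) is continuous and non-decreasing in $\gamma$. Thus (3) holds exactly on an interval $[0,\gamma_P^*]$. This interval contains $g(1/k)$, and taking $Q=P$ shows that $\gamma_P^*\le\gamma_P$.

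**Proposition 9** *If $\varphi$ shows uncertainty, the minimum of $\pi(\mathrm{unc})$ over either $\mathcal R_P$ or $\mathcal R_P^{\le}$ is $\mathbf S_P^*(\delta)$.*

Theorem 1 follows from Propositions 7–9.

**Proposition 10** *Let $\gamma^\circ$ be the largest $\gamma\in[0,1]$ such that*
$$(1-\delta)\,d_+(\gamma\|g(q))\le\ln(1/q)\quad\text{for all }q\in[1/k,1].\tag{13}$$
*Then $\gamma_P^*\le\gamma^\circ$ for every $P$, with equality for noiseless $P$. As $\delta\to0$, we have $\gamma^\circ/\sqrt\delta\to\kappa$.*

Since $1-\mathbf S_P^*(\delta)=\delta+(1-\delta)\gamma_P^*$, this gives the first two claims of Theorem 2. For the last, (13) fails at $(\delta,\gamma,q)=(0.05,0.47,0.6)$, where its sides are about $0.518$ and $0.511$. It also fails at $(0.01,0.23,0.83)$, where they are about $0.190$ and $0.186$. Hence $\mathbf S_P^*(0.05)>0.95\cdot0.53$ and $\mathbf S_P^*(0.01)>0.99\cdot0.77$.

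The gap between the two curves is not confined to small $\delta$ or to nearly noiseless data. Following Vovk (2004), let $f(x):=\max_yP(y\mid x)$ be the predictability of $x$, and $\delta_0:=1-\mathbb Ef(x)$ the critical significance level.

**Proposition 11** *Suppose that $f(x)$ has a continuous distribution function and that the most probable label is almost surely unique. Then $\mathbf S_P^*(\delta)>\mathbf S_P(\delta)$ for every $\delta\in(0,\delta_0)$.*

## 5. Proofs

### 5.1 Proof of Lemma 4

Write $J:=J_\pi$ and $J_*:=D_\varphi(\pi\|\pi_*)<\infty$. By (F1), $J$ vanishes on an open neighbourhood $V$ of $P$. By (5), $J$ is bounded above by the continuous function
$$G(\nu):=\min\{J_*,\theta D(P\|\nu)\}.$$
The function $(\beta,\nu)\mapsto D(\beta\|\nu)-G(\nu)$ is lower semicontinuous, and it is positive on the compact set $\{P\}\times(\Delta\setminus V)$. It is therefore positive on $U\times(\Delta\setminus V)$ for some neighbourhood $U$ of $P$. So $J(\nu)\le D(\beta\|\nu)$ for all $\beta\in U$ and all $\nu\in\Delta$.

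The set $U$ does not depend on $K$. Take $K$ so large that $u>J_*$ outside $U$. Treating $\beta\in U$ and $\beta\notin U$ separately, we obtain
$$J(\nu_\beta)<H(\beta)\quad\text{for all }\beta\ne P.$$

We now choose the rules locally. For $\beta_0\ne P$, take a rule attaining $J(\nu_{\beta_0})$ and mix it with a small amount of $W_*$. The result is a positive rule $W$ that satisfies the first and third conditions of (8) at $\beta_0$. For $\beta$ near $\beta_0$, shift $W$ by the constant $\delta-(\nu_\beta W)(\mathrm{err})$. This gives a smooth positive family satisfying both conditions on a neighbourhood of $\beta_0$. We take this neighbourhood to have closure not containing $P$.

Since $\pi$ is interior to $\mathcal L(P)$, it is a proper mixture of $\pi_*$ and an element of $\mathcal L(P)$. Hence $\pi=PW$ for a positive rule $W$. The derivative of the affine map $W\mapsto PW$ is onto, again because $\mathcal L(P)$ has an interior point. The implicit function theorem gives smooth positive rules with $\nu_\beta W_\beta=\pi$ near $P$. They satisfy the third condition because $H(\beta)>0$ for $\beta\ne P$.

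Choose a finite subcover of $\Delta$ and combine the local families by a smooth partition of unity. Positivity and the first and third conditions are convex in the rule, so they are preserved. In a small ball around $P$ only the last family contributes, which gives the second condition. ∎

### 5.2 Proof of Proposition 5

All $O(\cdot)$ terms are uniform in $t\in(m,N]$, in tame records and in bags. Their constants may depend on $\varepsilon$ but not on $N$. Since $\pi$ has full support, all $p_t(s)$ are positive for large $N$.

**The shifted rules are rules.** Let $r$ be a tame record after trial $t-1$ and $b$ a bag after trial $t$. Put
$$h:=\frac1t,\qquad\beta:=\frac bt,\qquad\beta^z:=\frac{\beta-h\mathbf 1_z}{1-h},\qquad E_z(\beta,h):=\frac{u(\beta)-(1-h)u(\beta^z)}h .$$
The numerator of $E_z$ is smooth and vanishes at $h=0$. So $E_z$ extends smoothly to $h=0$, with
$$E_z(\beta,0)=u(\beta)+\langle\nabla u(\beta),\mathbf 1_z-\beta\rangle.$$
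Let
$$M_0:=\prod_{i=m+1}^{t-1}p_i(s_i)\cdot\exp\bigl(-tu(\beta)+\langle\xi(r),\lambda(\beta)\rangle\bigr).$$
By (9) and (10),
$$w_{r,b}(z)=M_0\,\beta(z)\exp\bigl(E_z(\beta,h)+\langle\xi(r),\lambda(\beta^z)-\lambda(\beta)\rangle\bigr).\tag{14}$$
The scalar product here is $O(N^{2/3}/N)$. Hence (7) gives
$$w_{r,b}(z)=M_0\,e^{H(\beta)}\nu_\beta(z)\bigl(1+O(N^{-1/3})\bigr).$$
Since $W_{\beta^z}=W_\beta+O(1/N)$ and $\sigma_\beta(\mathrm{err})=\delta$, it follows that $c(r,b)=O(N^{-1/3})$. The rules $W_\beta$ are uniformly positive by compactness, so all the $\widetilde W_{r,b'}$ are positive rules for large $N$. The numbers $\sigma_\beta(s)$ are also bounded away from zero, and so
$$M^+(rs,b)=M_0\,e^{H(\beta)}\sigma_\beta(s)\bigl(1+O(N^{-1/3})\bigr).\tag{15}$$

**The probabilities of staying active are at most one.** We must show that $M(rs,b)\le M^+(rs,b)$, and we may assume that $rs$ is tame. By (9),
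$$M(rs,b)=M_0\,\frac{p_t(s)}{\pi(s)}\,\sigma_\beta(s)\,e^{D_\varphi(\pi\|\sigma_\beta)}.\tag{16}$$
On the compact set $|\beta-P|\ge\rho$, the continuous function $H(\beta)-D_\varphi(\pi\|\sigma_\beta)$ is bounded below by a positive constant. There the inequality follows from (15) and (16) for large $N$.

Suppose that $|\beta-P|<\rho$. All bags that enter (11), directly or through the shifts, have normalized versions within $O(1/N)$ of $\beta$. For large $N$, $\lambda$ vanishes at all of them. By (14), the correction $c(r,b)$ then equals
$$\bar c(\beta,h):=\delta-\frac{\sum_z\beta(z)e^{E_z(\beta,h)}W_{\beta^z}(\mathrm{err}\mid z)}{\sum_z\beta(z)e^{E_z(\beta,h)}},$$
and likewise for the neighbouring bags. Consequently $M(rs,b)=M_0\,p_t(s)$ and $M^+(rs,b)=M_0\Psi_s(\beta,h)$, where
$$\Psi_s(\beta,h):=\sum_z\beta(z)e^{E_z(\beta,h)}\,W^{z,\beta,h}(s\mid z)$$
and $W^{z,\beta,h}$ is $W_{\beta^z}$ shifted by $z'\mapsto\bar c(\beta-h\mathbf 1_z+h\mathbf 1_{z'},h)$.

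The function $\Psi_s$ is smooth for small $|h|$. It does not depend on $r$, on $N$, or on the constants in (9). By (7) and (8), $\bar c(\beta,0)=0$ and
$$\Psi_s(\beta,0)=e^{H(\beta)}\pi(s)\ge\pi(s)\bigl(1+K|\beta-P|^4\bigr).$$
Define $a_s:=\partial_h\Psi_s(P,0)$. Because $u$ vanishes to fourth order at $P$,
$$\sum_s\Psi_s(P,h)=\sum_zP(z)e^{E_z(P,h)}=1+O(h^3),$$
so $\sum_sa_s=0$. Taylor's formula gives, for a constant $C_1$,
$$\Psi_s(\beta,h)\ge\pi(s)+a_sh+K\pi(s)|\beta-P|^4-C_1h|\beta-P|-C_1h^2 .$$
Minimizing over $|\beta-P|$ shows that the last three terms sum to at least $-Ch^{4/3}$ for a constant $C$. With this $C$ in (9) we get $\Psi_s(\beta,h)\ge p_t(s)$, as required.

**Validity.** Let $Q$ be any distribution, and let $Q^t(b)$ be the multinomial probability of the bag $b$. We claim that, for $m\le t\le N$,
$$\mathbb P_Q(\text{active after trial }t,\ \text{record }r,\ \text{bag }b)=M(r,b)\,Q^t(b).\tag{17}$$
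This holds for $t=m$. Suppose that it holds for $t-1$, and let $r$ be a tame record after trial $t-1$. Since $Q^{t-1}(b-\mathbf 1_z)Q(z)=Q^t(b)b(z)/t$,
$$\mathbb P_Q(\text{active before trial }t,\ \text{record }r,\ \text{new bag }b,\ z_t=z)=w_{r,b}(z)\,Q^t(b).\tag{18}$$
Multiply by $\widetilde W_{r,b-\mathbf 1_z}(s\mid z)$, sum over $z$, and multiply by the probability of staying active. The result is (17) for $t$.

On the event in (18), the probability of error is $W_{\beta^z}(\mathrm{err}\mid z)+c(r,b)$. By (10), its average with the weights $w_{r,b}(z)$ is exactly $\delta$. So the error probability is $\delta$ given the record and given that the predictor is active. Whenever the blind rule is used, the error probability is $\delta$ given the whole past. Finally, the first $m$ symbols are independent of the examples and of all later randomization, so conditioning on them changes nothing. This proves (1).

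**Performance under $P$.** Let $\beta_t$ be the empirical distribution after trial $t$. By (17), and because $\lambda$ vanishes near $P$, the probability of being active after trial $N$ is at least
$$\Bigl(\sum_{r\text{ tame}}\ \prod_{i=m+1}^Np_i(s_i)\Bigr)\cdot\mathbb E_P\bigl[e^{-Nu(\beta_N)};\ |\beta_N-P|<\rho\bigr].$$
The second factor tends to $1$, since $N|\beta_N-P|^4\to0$ in probability.

For the first factor, $\sum_sa_s=0$ gives $\sum_sp_i(s)=1-O(N^{-4/3})$. Normalizing all the $p_i$ therefore changes it by a factor $1+o(1)$. If the symbols are drawn independently from the normalized $p_i$, the discrepancy has mean $O(1)$ at all times. Kolmogorov's maximal inequality shows that the record is then tame with probability $1-O(N^{-1/3})$. So the first factor also tends to $1$.

Thus, with probability tending to $1$, the rule used at every trial $t>m$ is $W_{\beta_{t-1}}+O(N^{-1/3})$. Since $\mathbb E|\beta_{t-1}-P|=O(N^{-1/2})$, the law of $o_t$ tends to $PW_P=\pi$ uniformly in $t>m$. The first $m$ trials contribute at most $2m/N$ to the distance. ∎

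### 5.3 Proof of Proposition 6

Let $\pi\in\mathcal R_P$. If $P$ is pure noise, (F2) provides a block with one trial. Otherwise fix $\eta\in(0,1)$ and put $\pi':=(1-\eta)\pi+\eta\pi_*$. By (F2), $\pi'$ is interior to $\mathcal L(P)$. By (F1) and Pinsker's inequality, there is $a>0$ such that $\pi'$ is interior to $\mathcal L(Q)$ whenever $D(P\|Q)\le a$. By convexity,
$$J_{\pi'}(Q)\le(1-\eta)J_\pi(Q)\le(1-\eta)D(P\|Q)\quad\text{for all }Q.\tag{19}$$

For a dyadic partition, let $\bar P$ be the joint law of the cell and the label. Let $\iota$ be the conditional mutual information of the object and the label given the cell. It equals the conditional entropy of the label given the cell minus its conditional entropy given the object. By martingale convergence, we can choose the partition so that $\iota\le\eta a/2$.

Lift a distribution $Q$ on cells and labels to a distribution $\tilde Q$ on $\mathbf Z$ as follows. Draw a cell and a label from $Q$, and then draw the object from $P_{\mathbf X}$ conditioned on the cell (from any fixed distribution on the cell if it is $P_{\mathbf X}$-null). Averaging rules over cells and applying the chain rule give, respectively,
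$$\mathcal L(\tilde Q)=\mathcal L(Q),\qquad D(P\|\tilde Q)=D(\bar P\|Q)+\iota .$$
Taking $Q=\bar P$ shows that $\pi'$ is interior to $\mathcal L(\bar P)$.

If $D(P\|\tilde Q)\le a$, then $J_{\pi'}(Q)=0$. Otherwise $\iota\le(\eta/2)D(P\|\tilde Q)$, and (19) gives
$$J_{\pi'}(Q)\le\frac{1-\eta}{1-\eta/2}\,D(\bar P\|Q).$$
So $\bar P$ and $\pi'$ satisfy (5). Proposition 5 provides blocks with $\pi(B,P)$ arbitrarily close to $\pi'$, and it remains to let $\eta\to0$. ∎

### 5.4 Proof of Proposition 7

Given everything that precedes a block, that block is a fixed $\varphi$-valid predictor run on fresh independent examples. The tower property gives (1).

The partitions of the blocks $B_i$ with $i\le1+\ln t$ involve at most $k(1+\ln t)^2$ pairs of a cell and a label. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $t$, $\hat P_t$ estimates the probability of each pair to within $t^{-1/3}$. As $B_i$ has at most $i$ trials and $i$ cells,
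$$\max_{i\le1+\ln t}\|\pi(B_i,\hat P_t)-\pi(B_i,P)\|_1\le k(1+\ln t)^2t^{-1/3}\to0 .$$
Hence the true expected loss per trial of the selected block tends to $\inf_i\langle\pi(B_i,P),\ell\rangle$. By Proposition 6, this is at most the minimum over $\mathcal R_P$.

By induction, the $j$th block ends by trial $j^2$ and has at most $1+2\ln j$ trials. The total losses of the blocks, minus their conditional expectations, are therefore martingale differences of size $O(1+\ln j)$. By the martingale strong law, the sum of the first $j$ of them is $o(j)$ almost surely. At most $j=n$ blocks are complete by trial $n$, and an unfinished block contributes $O(\ln n)$. This proves the first claim.

For the second claim, Proposition 6 shows that the laws $\pi(B_i,P)$ of the selected blocks tend to $\pi$. Apply the same martingale argument to the indicator of each outcome. ∎

### 5.5 Proof of Proposition 8

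We treat exact validity. The conservative case is obtained by writing $\mathcal L_{\le\delta}$ for $\mathcal L_\delta$.

Fix $Q$ with $D(P\|Q)<\infty$. Let $\mu_i$ and $\mu_i'$ be the conditional laws of $s_i$ given $s_1,\dots,s_{i-1}$ under $P$ and $Q$. Both are defined $P$-almost surely, since $P\ll Q$. The example $z_i$ is independent of the past, so averaging over the hidden part of the past turns the predictor's move into a rule. By (1), $\mu_i'$ is thus the image under $\varphi$ of an element of $\mathcal L_\delta(Q)$. The same averaging shows that $\mathbb E_P\hat\pi_n\in\mathcal L_\delta(P)$.

Data processing, the chain rule, and joint convexity of $D$ give
$$D(P\|Q)\ge\frac1n\sum_{i=1}^n\mathbb E_PD(\mu_i\|\mu_i')\ge D\Bigl(\frac1n\sum_i\mathbb E_P\mu_i\,\Big\|\,\frac1n\sum_i\mathbb E_P\mu_i'\Bigr)\ge J_{\mathbb E_P\hat\pi_n}(Q).$$
This proves the claim about expectations.

For the almost sure claim, let $\Lambda_n$ be the product over $z_1,\dots,z_n$ of the density, with respect to $P$, of the absolutely continuous part of $Q$. Then $n^{-1}\ln\Lambda_n\to-D(P\|Q)$ almost surely. Every event $A$ concerning the first $n$ trials satisfies $\mathbb E_P[\Lambda_n;A]\le\mathbb P_Q(A)$. Summing over the sequences of symbols gives
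$$\mathbb E_P\Bigl[\Lambda_n\prod_{i=1}^n\frac{\mu_i(s_i)}{\mu_i'(s_i)}\Bigr]\le1 .$$
By Markov's inequality and the Borel–Cantelli lemma, the expression in brackets is eventually at most $n^2$. Hence
$$\sum_{i=1}^n\ln\frac{\mu_i(s_i)}{\mu_i'(s_i)}\le nD(P\|Q)+o(n)\quad\text{a.s.}$$

For rational $\eta\in(0,1)$ put $\mu_i''(s):=(1-\eta)\mu_i'(s)+\eta\pi_*(s)$. This too is the image of an element of $\mathcal L_\delta(Q)$. The variables $\ln(\mu_i(s_i)/\mu_i''(s_i))$ have bounded conditional second moments. The martingale strong law and convexity now give
$$D\Bigl(\frac1n\sum_i\mu_i\,\Big\|\,\frac1n\sum_i\mu_i''\Bigr)\le\frac1n\sum_iD(\mu_i\|\mu_i'')\le D(P\|Q)-\ln(1-\eta)+o(1).$$
The same law shows that $n^{-1}\sum_i\mu_i(s)-\hat\pi_n(s)\to0$ for each symbol $s$. By lower semicontinuity and compactness, and letting $\eta\to0$, almost surely every limit point $\pi$ satisfies $J_\pi(Q)\le D(P\|Q)$. It also has the required error probability. The strong law for the filtration of the whole past shows that $\pi\in\mathcal L(P)$.

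Finally, the sets $\{\pi:J_\pi(Q)>D(P\|Q)\}$ are open in a finite-dimensional simplex. Countably many of them have the same union as all of them, so one null set serves for all $Q$. ∎

### 5.6 Proof of Proposition 9

**Lower bound.** For a law $\sigma$ put $\gamma(\sigma):=\sigma(1,0)/(1-\sigma(\mathrm{err}))$, the share of certain predictions among the correct ones. We first show that
$$\gamma(\sigma)\le\gamma_Q\quad\text{for all }\sigma\in\mathcal L_{\le\delta}(Q).\tag{20}$$
Mixing a rule with $\emptyset$ does not change $\gamma(\sigma)$, so assume that $\sigma(\mathrm{err})=\delta$. Replace every uncertain prediction by $\emptyset$ with probability $\sigma(\mathrm{err}\mid\mathrm{unc})$, and by $\mathbf Y$ otherwise. The new rule has error probability $\delta$ and is uncertain with probability $1-\delta-\sigma(1,0)$. The latter is at least $\mathbf S_Q(\delta)$, which is (20).

Let $\pi\in\mathcal R_P^{\le}$. For each $Q$ choose $\sigma\in\mathcal L_{\le\delta}(Q)$ with $D_\varphi(\pi\|\sigma)\le D(P\|Q)$. Since $\varphi$ shows both errors and uncertainty, the chain rule and (20) give
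$$D(P\|Q)\ge(1-\pi(\mathrm{err}))\,d(\gamma(\pi)\|\gamma(\sigma))\ge(1-\delta)\,d_+(\gamma(\pi)\|\gamma_Q).$$
So $\gamma(\pi)\le\gamma_P^*$, and
$$\pi(\mathrm{unc})\ge(1-\pi(\mathrm{err}))(1-\gamma(\pi))\ge\mathbf S_P^*(\delta).$$

**Upper bound.** Since $\mathcal R_P\subseteq\mathcal R_P^{\le}$, it remains to attain this value in $\mathcal R_P$. If $\delta\ge1-1/k$, a suitable mixture of $\emptyset$ and a uniformly random singleton has error probability $\delta$. Its law is the same for all $Q$, and it is never uncertain.

Let $\delta<1-1/k$. Let $\pi_\gamma$ give the outcomes $(1,1)$, $(1,0)$ and $(k,0)$ the probabilities $\delta$, $(1-\delta)\gamma$ and $(1-\delta)(1-\gamma)$. We claim that $\pi_\gamma\in\mathcal L_\delta(Q)$ for $g(1/k)\le\gamma\le\gamma_Q$. By convexity it suffices to check the endpoints.

The left endpoint is a mixture of $\mathbf Y$ and a uniformly random singleton. For the right one, take a rule attaining $\mathbf S_Q(\delta)$. Enlarge its empty predictions to singletons and its uncertain ones to $\mathbf Y$. If $\mathbf S_Q(\delta)>0$, the error probability is now exactly $\delta$, since otherwise a few more predictions could be made certain. If $\mathbf S_Q(\delta)=0$, mix with a uniformly random singleton to raise the error probability to $\delta$. This proves the claim.

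Take $\pi:=\pi_{\gamma_P^*}\in\mathcal L_\delta(P)$ and, for each $Q$, take $\sigma:=\pi_{\min\{\gamma_P^*,\gamma_Q\}}\in\mathcal L_\delta(Q)$. Then
$$D_\varphi(\pi\|\sigma)\le D(\pi\|\sigma)=(1-\delta)\,d_+(\gamma_P^*\|\gamma_Q)\le D(P\|Q).$$
So $\pi\in\mathcal R_P$, and $\pi(\mathrm{unc})=\mathbf S_P^*(\delta)$. ∎

### 5.7 Proof of Proposition 10

Given $q\in[1/k,1]$, write $q=\alpha+(1-\alpha)/k$ with $\alpha\in[0,1]$. Let $Q$ have the same distribution of objects as $P$, and let
$$Q(y\mid x):=\alpha P(y\mid x)+(1-\alpha)/k.$$
Then $qP(y\mid x)\le Q(y\mid x)\le q$. So $D(P\|Q)\le\ln(1/q)$ and, by (12), $\gamma_Q\le g(q)$. Thus (3) implies (13).

Conversely, suppose that $y=\hat y(x)$ almost surely under $P$. For any $Q$ put $q:=\max\{1/k,\,Q(y=\hat y(x))\}$. Data processing gives $D(P\|Q)\ge\ln(1/q)$, and (12) gives $\gamma_Q\ge g(q)$. Thus (13) implies (3).

For the asymptotics, fix $a>0$ and test $\gamma=a\sqrt\delta$ in (13). Only those $q$ matter for which $g(q)=\gamma/v$ with $v>1$. Here $v$ ranges up to $\gamma/g(1/k)$, which is of order $\delta^{-1/2}$. Put $\omega(v):=\ln v-1+1/v$. From
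$$d(\gamma\|\gamma/v)=\int_{\gamma/v}^\gamma\frac{\gamma-t}{t(1-t)}\,dt$$
we get $\gamma\omega(v)\le d(\gamma\|\gamma/v)\le\gamma\omega(v)/(1-\gamma)$. So (13) reads
$$(1+o(1))\,a\sqrt\delta\,\omega(v)\le\ln\Bigl(1+\frac{v\sqrt\delta}{(1-\delta)a}\Bigr),\tag{21}$$
where the $o(1)$ is uniform in $v$. Recall that $\kappa^2=\min_{v>1}v/\omega(v)$.

If $a>\kappa$, then (21) fails for small $\delta$ at the minimizing $v$.

Let $a<\kappa$. For $v\le\delta^{-1/4}$ the right side of (21) is $(1+o(1))v\sqrt\delta/a$ uniformly, so (21) holds for small $\delta$. For the remaining $v$ the right side is at least of order $\delta^{1/4}$, while the left side is $O(\sqrt\delta\ln(1/\delta))$. So (21) holds there as well. Hence $\gamma^\circ/\sqrt\delta\to\kappa$. ∎

### 5.8 Proof of Proposition 11

The idea is that of a Cramér–Rao bound. If $\gamma_P$ satisfied (3), the scoreboard would estimate the success curve more precisely than the examples themselves do.

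By continuity there is $c\in(0,1)$ such that the following rule has error probability $\delta$: output the most probable label if $f(x)>c$, and $\mathbf Y$ otherwise. Charge $1$ for an uncertain prediction and $\alpha:=1/(1-c)>1$ for an error. Under any distribution, the least conditional expected charge at an object is attained by a singleton or by $\mathbf Y$. Under $P$, our rule is almost surely the unique minimizer among these. In particular it attains $\mathbf S_P(\delta)$, which is positive because $\delta<\delta_0$. So $\gamma:=\gamma_P\in(0,1)$.

Let $\psi(z)$ be the charge of this rule, and let $V$ be its variance under $P$. Then $\mathbb E\psi=\mathbf S_P(\delta)+\alpha\delta$. Conditioning on whether there is an error gives
$$V=V_0+\delta(1-\delta)(\alpha-1+\gamma)^2>V_0,\qquad V_0:=(1-\delta)\gamma(1-\gamma).$$
For small $\eta>0$, let $Q$ have density $1+\eta(\psi-\mathbb E\psi)$ with respect to $P$. Then
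$$D(P\|Q)=\eta^2V/2+o(\eta^2).$$

The least expected charge under $Q$ is the $P_{\mathbf X}$-integral of a minimum of $k+1$ affine functions of $\eta$. Their slopes are bounded, and the minimizer at $\eta=0$ is almost surely unique. By dominated convergence, this least charge is $\mathbb E\psi+\eta V+o(\eta)$. It is also at most $\mathbf S_Q(\delta)+\alpha\delta$. Therefore
$$\gamma_Q\le\gamma-\frac{\eta V}{1-\delta}+o(\eta),\qquad(1-\delta)\,d_+(\gamma\|\gamma_Q)\ge\frac{\eta^2V^2}{2V_0}+o(\eta^2).$$
Since $V>V_0$, condition (3) fails at $\gamma=\gamma_P$ for small $\eta$. Hence $\gamma_P^*<\gamma_P$. ∎

## 6. Conclusion

Errors that are independent of each other cost nothing in the long run. Errors that cannot be predicted from the other counters usually have a cost, and the public success curve gives its exact value. The cost arises because the guarantee must hold for every history of the scoreboard, including histories that are typical under one distribution and exponentially rare under another. Our lower bounds do not apply to guarantees that are allowed to fail on rare histories.

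Three questions remain open. We have treated one significance level at a time, and we do not know whether optimal predictors for different levels can be nested. Our predictor is optimal only asymptotically, and we give no rate of convergence or bound on its running time. Finally, a scoreboard might show which labels each prediction contains. The change-of-measure bound extends to that case, but our construction does not apply as it stands, because the symbols produced by the blind rule would then depend on the example.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $o_n$, $s_n$ | outcome and public symbol of trial $n$ |
| $\hat\pi_n$ | empirical distribution of the first $n$ outcomes |
| $\mathcal L(Q)$, $\mathcal L_\delta(Q)$, $\mathcal L_{\le\delta}(Q)$ | outcome laws of rules under $Q$ |
| $\mathbf S_P$, $\gamma_P$ | success curve and its rescaling, (2) |
| $\mathbf S_P^*$, $\gamma_P^*$ | their public versions, (3) |
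| $J_\pi(Q)$, $\mathcal R_P$ | cost of imitating $\pi$ under $Q$, and the attainable set, (4) |
| $W_*$, $\pi_*$ | the blind rule and its outcome law |
| $u$, $\nu_\beta$, $H$ | functions defined in (6) |
| $M$, $M^+$ | probability of a record and of being active, given the bag, after and before the decision to retire |

## References

Yo Joong Choe and Aaditya Ramdas. Combining evidence across filtrations. arXiv:2402.09698, 2024.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.

Aurélien Garivier, Pierre Ménard, and Gilles Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44:377–399, 2019.

Yu Gui, Rina Foygel Barber, and Cong Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

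Ying Jin and Zhimei Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. *Journal of the Royal Statistical Society B*, 87, 2025.

Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

Şerban Nacu and Yuval Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

Aaditya Ramdas, Johannes Ruf, Martin Larsson, and Wouter M. Koolen. Testing exchangeability: fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 141:83–109, 2022.

Mauricio Sadinle, Jing Lei, and Larry Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association*, 114:223–234, 2019.

Yusuf Sale and Aaditya Ramdas. Online selective conformal prediction: errors and solutions. arXiv:2503.16809, 2025.

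Vladimir Vovk. On-line Confidence Machines are well-calibrated. In *Proceedings of the Forty Third Annual Symposium on Foundations of Computer Science*, pages 187–196, 2002a.

Vladimir Vovk. Asymptotic optimality of Transductive Confidence Machine. In *Proceedings of the Thirteenth International Conference on Algorithmic Learning Theory*, pages 336–350, 2002b.

Vladimir Vovk. A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research*, 5:575–604, 2004.

Vladimir Vovk. The power of forgetting in statistical hypothesis testing. arXiv:2402.06920, 2024.

Vladimir Vovk, Valentina Fedorova, Ilia Nouretdinov, and Alex Gammerman. Criteria of efficiency for conformal prediction. In *Proceedings of the Fifth Symposium on Conformal and Probabilistic Prediction with Applications*, pages 23–39, 2016.

Mingyi Zheng and Ying Jin. Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018, 2026.
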